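\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Nodal domains of equal-amplitude random plane waves in high dimensions:\\ from high connectivity to fragmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sets where a superposition of $M\ge N$ plane waves in $\R^N$ is positive or negative. The waves have equal amplitudes and independent wavevectors uniformly distributed on the unit sphere. Our results hold with probability tending to one as $N\to\infty$, in the whole space, and simultaneously for all phases. (i) There are exactly two nodal domains for $M\le (e/2)^Ne^{-5N^{1/3}}$, whereas bounded nodal domains have positive density for $M\ge (e/2)^Ne^{5N^{1/3}}$. (ii) With $\alpha=M/N$, the homotopy groups of the two domains vanish up to a degree of order $N2^{-\alpha/2}\alpha^{-4}$. In the two-domain regime this degree is optimal up to a power of $\alpha$, once $\alpha$ exceeds an absolute constant. (iii) In particular, the two domains cease to be simply connected at $M=(2+o(1))N\log_2N$. Such a superposition therefore needs exponentially many waves to develop the bounded nodal domains of Berry's Gaussian random wave.
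\end{abstract}

\maketitle

\section{Introduction}

A sum of plane waves with random directions is the usual model for a high-energy eigenfunction of a classically chaotic system \cite{Berry}. It is also one of the few non-Gaussian random landscapes that can be analysed in high dimension. Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov \cite{LBF}, and then Lacroix-A-Chez-Toine and Fyodorov \cite{LF}, confined a sum of $M$ waves in $\R^N$ by a parabolic potential and let $M,N\to\infty$ at fixed $\alpha=M/N$. Using the methods of theoretical physics, they obtained the annealed complexities and the ground-state energy. Ref.~\onlinecite{LF} recalls the work on the nodal topology of Berry's Gaussian wave, which corresponds to $M=\infty$, and asks whether a finite $\alpha$ has a meaning for chaotic wavefunctions in high dimension.

We take up this question within the random wave model, by determining how the topology of the nodal domains depends on the number of waves. The field is
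\be\label{model}
f_\theta(x)=\sum_{l=1}^M\cos(k_l\cdot x+\theta_l),\qquad x\in\R^N,\qquad \theta\in\mathbb T^M=(\R/2\pi\mathbb Z)^M ,
\ee
where $k_1,\dots,k_M$ are independent and uniform on the unit sphere and $M\ge N$. This is the random part of the equal-amplitude example worked out in Ref.~\onlinecite{LF}. It solves the Helmholtz equation $\Delta f_\theta=-f_\theta$. Its nodal domains are the connected components of
\be
\Omega^\pm_\theta=\{x\in\R^N:\ \pm f_\theta(x)>0\}.
\ee
We find three regimes. At fixed $\alpha$ the two sets are connected, and their homotopy groups vanish up to a degree proportional to $N$. This degree is roughly halved whenever $\alpha$ increases by two, and simple connectivity is lost at $\alpha\approx2\log_2N$. The two sets then remain connected until $M\approx(e/2)^N$, where they break into infinitely many pieces.

Most earlier work concerns Gaussian fields in fixed dimension. Nazarov and Sodin \cite{NS09,NS16} proved that Berry's wave has a positive density of bounded nodal components. Sarnak and Wigman \cite{SW} and Canzani and Sarnak \cite{CS} showed that every admissible topological type occurs. Bounds with explicit dependence on the dimension are available for related ensembles \cite{FLL,GW}. Unbounded nodal components were shown to exist for a class of Gaussian fields in dimension at least three \cite{DRRV}, and for Berry's wave in high dimension \cite{Rivera}. For finite sums, bounded nodal domains have been produced in the plane \cite{Ingremeau}, and in any fixed dimension as the number of waves tends to infinity \cite{RS}. Their density can vanish for special planar sets of wavevectors \cite{KW}. Eigenfunctions with only two nodal domains are known from explicit constructions \cite{Lewy} and from symmetry \cite{JZ}. We know of no earlier determination of thresholds in the number of waves as the dimension grows.

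The main difficulty is that the field \eqref{model} is quasi-periodic. Every configuration of the phases, however unlikely, occurs approximately somewhere in space. A statement about the whole space therefore requires estimates that hold for all phases at once.

The proofs use several known ideas. The relation between height and index of critical points is familiar from Gaussian landscapes \cite{BD}. We pass from indices to connectivity by a second-order deformation, in the spirit of Fang and Ghoussoub \cite{FG} and of Subag's Hessian descent \cite{Subag}. The smallest index is governed by a vector balancing problem, for which we adapt the second moment method \cite{KKLO,APZ,TMR}. For larger $M$ we use the sliding paraboloids of the Alexandrov--Bakelman--Pucci method \cite{BNV,Cabre,Savin} and a two-point argument modelled on that of Frankel \cite{Frankel}. Bounded domains are created with a radial barrier \cite{NS09,IR}, and are spread through space by equidistribution of the phases \cite{Bourgain,Ingremeau}.

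Section~\ref{sec_res} states the results. Section~\ref{sec_low} proves that the low homotopy groups vanish, and Section~\ref{sec_cyc} constructs non-trivial cycles. Section~\ref{sec_det} gives deterministic criteria for the existence of only two nodal domains. Section~\ref{sec_reg} verifies them and treats the fragmented regime. We conclude in Section~\ref{sec_con}. Two appendices collect estimates on Bessel functions and random vectors.

\section{Summary of the main results}\label{sec_res}

Throughout, $M=M(N)$ is any sequence in the stated range, $\alpha=M/N$ may depend on $N$, and
\be
M_\pm=(e/2)^N\exp\big(\pm5N^{1/3}\big).
\ee
The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$. In the theorems the probability refers only to the wavevectors. The conclusions hold for all phases, and in particular for independent uniform ones.

\subsection{Results on the degree of connectivity}

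A non-empty space is $j$-connected if every map into it from a sphere of dimension at most $j$ extends to the ball. Thus $0$-connected means path-connected and $1$-connected means simply connected.

\begin{theorem}\label{thm1}
There are absolute constants $c_*>0$ and $\alpha_0$ such that the field \eqref{model} has the following properties w.h.p., simultaneously for all $\theta$.
\begin{enumerate}
\item[(a)] If $M\ge N$, both $\Omega^+_\theta$ and $\Omega^-_\theta$ are $j$-connected for every integer $j\ge0$ with
\be
j+1\le c_*\,N\,2^{-\alpha/2}\,\alpha^{-4}.
\ee
\item[(b)] If $\alpha_0N\le M\le M_-$, the homology groups $H_j(\Omega^\pm_\theta;\mathbb Z)$ have infinite rank for
\be\label{jdef}
j=\big\lceil N\,2^{-\alpha/2}\,\alpha^{4}\big\rceil .
\ee
In particular neither set is $j$-connected for this $j$.
\end{enumerate}
\end{theorem}

Taking $j=1$ in both parts locates the first transition.

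\begin{corollary}
W.h.p., for all $\theta$, the sets $\Omega_\theta^\pm$ are simply connected if $1\le\alpha\le2\log_2N-9\log_2\log_2N$. They are not simply connected if $\alpha\ge2\log_2N+9\log_2\log_2N$ and $M\le M_-$.
\end{corollary}

\noindent{\bf Remark.} The factor $2^{-\alpha/2}$ arises as follows. At a critical point of height zero with only $j$ ascending directions, most cosines in Eq.~\eqref{model} are at most of order $j/N$. The corresponding sines are then within order $(j/N)^2$ of $\pm1$. The gradient can vanish only if a signed sum of the wavevectors is small to this relative accuracy. The best accuracy that $2^M$ choices of signs achieve in $N$ dimensions is about $2^{-\alpha}$.

\subsection{Result on the number of nodal domains}

\begin{theorem}\label{thm2}
The field \eqref{model} has the following properties w.h.p., simultaneously for all $\theta$.
\begin{enumerate}
\item[(a)] If $N\le M\le M_-$, then $f_\theta$ has exactly two nodal domains in $\R^N$.
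\item[(b)] If $M\ge M_+$, the number of nodal domains contained in the ball of radius $R$ about the origin, divided by $R^N$, has a positive lower limit as $R\to\infty$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} For $\alpha>3\log_2N$, Section~\ref{sec_cyc} produces phases for which a saddle with a single ascending direction lies at height zero. A bound on indices can then no longer give part (a), and the proof rests on the Helmholtz equation.

\subsection{Notation and recurrence of the phases}

The letters $c,C$ denote positive absolute constants which may change from line to line, and $N$ is always large. We write $B_r$ for the closed ball of radius $r$ about the origin and $\omega_N=\vol B_1$. For a matrix $A$, the Frobenius, operator and trace norms are $|A|$, $\|A\|$ and $\|A\|_1$, so that $|A|^2\le\|A\|\,\|A\|_1$. The $N\times M$ matrix $K$ has columns $k_l$, and $P_l=k_lk_l^T-I/N$. With $c_l=\cos(k_l\cdot x+\theta_l)$ and $s_l=\sin(k_l\cdot x+\theta_l)$,
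\be
f_\theta=\sum_lc_l,\qquad \nabla f_\theta=-\sum_ls_lk_l,\qquad \nabla^2f_\theta=-\sum_lc_lk_lk_l^T .
\ee
Adding $\pi$ to every phase exchanges $\Omega^+_\theta$ and $\Omega^-_\theta$, so it is enough to treat $\Omega^+_\theta$.

Translating $x$ by $a$ replaces $\theta$ by $\theta+K^Ta$. Almost surely $Kn\ne0$ for every non-zero $n\in\mathbb Z^M$. The Kronecker--Weyl theorem then gives the following property.
\begin{quote}
{\it Recurrence.} For every $\theta$ and every non-empty open $U\subset\mathbb T^M$, the set $\{a:\theta+K^Ta\in U\}$ has positive lower density in $\R^N$.
\end{quote}

\section{Derivation of the lower bound on the connectivity}\label{sec_low}

\subsection{From the index of critical points to connectivity}

\begin{lemma}\label{deform}
Fix the wavevectors and an integer $n\ge3$. Suppose that for every $\theta$, the Hessian of $f_\theta$ has at least $n$ positive eigenvalues at each critical point where $f_\theta\le0$. Then $\Omega^+_\theta$ is $(n-3)$-connected for every $\theta$.
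\end{lemma}

\begin{proof}
Write $f=f_\theta$. In this proof constants may depend on $K$. By compactness of $\mathbb T^M$ there is $\delta\in(0,1)$ such that $\nabla^2f$ has $n$ eigenvalues at least $\delta$ everywhere on $Z=\{f\le\delta,\ |\nabla f|\le\delta\}$.

Let $u$ be a smooth map from a closed ball of dimension $m\le n-2$ to $\R^N$, with $f\circ u>0$ on the boundary. It suffices to change $u$, keeping its boundary values, into a map with values in $\Omega_\theta^+$. The case $m=0$ gives non-emptiness. We decrease $\delta$ so that $f\circ u\ge\delta$ on the boundary.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\delta/2]$ and to $0$ on $[\delta,\infty)$. For small $r>0$ put
\be
A=\nabla^2f-r^{-4}\,\nabla f\,\nabla f^T,\qquad \Pi=I-\chi(A).
\ee
The matrix $\Pi$ depends smoothly on $x$. By interlacing, its rank on $Z$ is at least $n-1>m$.

For almost every $w\in\R^N$ we have $\Pi(u(\xi))w\ne0$ for all $\xi\in u^{-1}(Z)$. Indeed, near such a $\xi$ one can select $m+1$ independent rows of $\Pi$. They define a manifold of dimension $N-1$ in the variables $(\xi,w)$, and its projection to $w$ is a null set. Fix such a $w$ and let $v=\Pi w/|\Pi w|$ near $u^{-1}(Z)$. Then $v^TAv\ge\delta/2$, whence
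\be
v^T\nabla^2f\,v\ge\delta/2,\qquad |v\cdot\nabla f|\le Cr^2 .
\ee

Replace $u$ by $u+z$, where $z=\chi(f)\,[\,r\chi(|\nabla f|)\,v+r^2\nabla f\,]$ is evaluated along $u$. The field $z$ is smooth and vanishes on the boundary. Where $f(u)\le\delta/2$, Taylor's formula gives
\be
f(u+z)-f(u)\ge r^2\Big(|\nabla f|^2+\frac\delta4\chi(|\nabla f|)^2\Big)-Cr^3\ge\frac{\delta^2r^2}{8}.
\ee
Elsewhere $f(u+z)\ge\delta/2-Cr\ge\delta/4$. Both bounds hold for an $r$ that does not depend on $u$. After finitely many repetitions the minimum of $f\circ u$ is positive.
\end{proof}

\subsection{Index of the critical points below the nodal level}

\begin{lemma}\label{index}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $1\le\alpha\le2\log_2N$ and $n_0=c_0N2^{-\alpha/2}\alpha^{-4}$. W.h.p., for all $\theta$, the Hessian has more than $n_0$ positive eigenvalues at each critical point where $f_\theta\le0$.
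\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{rm}(a) in Appendix~\ref{app_rm}. Suppose that the Hessian $H$ at such a point has at most $n_0$ positive eigenvalues. Since $\Tr H=-f_\theta\ge0$ and $\|H\|\le\|K\|^2\le C\alpha$, we have $\|H\|_1\le C\alpha n_0$.

We first convert this into a bound on the cosines. The matrix $G_{lm}=(k_l\cdot k_m)^2=\Tr(P_lP_m)+1/N$ satisfies $G\succeq I/2$. Let $y$ solve $(Gy)_l={\rm sign}(c_l)$, so that $|y|\le2\sqrt M$. The rows of $G-I$ have norm at most $C\sqrt M/N$, hence $|y_l|\le C\alpha$. The matrix $B=\sum_ly_lk_lk_l^T$ then has $\|B\|\le C\alpha^2$ and $k_l^TBk_l={\rm sign}(c_l)$. Therefore
\be
\sum_l|c_l|=-\Tr(BH)\le C\alpha^3n_0=:L .
\ee

Let $m=\lceil N/(4\alpha)\rceil\le N/(2\alpha)$, and let $S$ index the $m$ largest values of $|c_l|$. For $l\notin S$ choose $\sigma_l=\pm1$ nearest to $s_l$. Then $|s_l-\sigma_l|\le c_l^2$ and $|c_l|\le L/m$, so $\sum_{l\notin S}(s_l-\sigma_l)^2\le L^4/m^3$. Let $\Pi_S$ project onto the orthogonal complement of the $k_l$, $l\in S$. It has rank $d=N-m$. Since $\sum_ls_lk_l=0$,
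\be\label{near}
\Big|\Pi_S\sum_{l\notin S}\sigma_lk_l\Big|\le\|K\|\,L^2m^{-3/2}\le\kappa\,2^{-\alpha}\sqrt N,\qquad \kappa=Cc_0^2 .
\ee

Now fix $S$ and $\sigma$, and apply Eq.~\eqref{laplace} with $\lambda=4^\alpha/\kappa^2$ to the $M-m\ge N/2$ vectors in this sum. By Markov's inequality, Eq.~\eqref{near} has probability at most
\be
e^N\big[(\kappa2^{-\alpha})^d+e^{-N^2/20}\big].
\ee
There are at most $2^M$ choices of $\sigma$ and $(4e\alpha^2)^{N/(2\alpha)}\le C^N$ choices of $S$. Also $d\ge N/2$ and $\alpha d\ge M-N/2$. For $\kappa<1$ the union bound is thus $C^N\kappa^{N/2}+o(1)$, which tends to zero if $c_0$ is small.
\end{proof}

Theorem~\ref{thm1}(a) follows with $c_*=c_0/3$. Indeed its hypothesis forces $\alpha\le2\log_2N$ and $j+3\le n_0$, so Lemma~\ref{deform} applies with $n=j+3$. The case $j=0$ also proves Theorem~\ref{thm2}(a) for $M\le N\log_2N$.

\section{Construction of non-trivial cycles}\label{sec_cyc}

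This section proves Theorem~\ref{thm1}(b). Its last step uses Theorem~\ref{thm2}(a), whose proof is independent of this section.

\subsection{Balancing the wavevectors}

\begin{lemma}\label{balance}
Let $\alpha$ exceed a sufficiently large absolute constant and put $\tau=\max(\alpha^32^{-\alpha},M^{-3})$. W.h.p.\ there is $\sigma\in\{\pm1\}^M$ with $|K\sigma|\le3\tau\sqrt M$.
\end{lemma}

\begin{proof}
Set $\lambda=\tau^{-2}$ and
\be
Z=\sum_\sigma e^{-\lambda|K\sigma|^2/2},\qquad L_m=\E\, e^{-\lambda|k_1+\dots+k_m|^2},\qquad W=(1+\lambda\alpha)^{-N/2}.
\ee
The choice of $\tau$ gives $2^MW\ge\alpha^{2N}$ and $W\ge(1+2\lambda\alpha)^{-N/2}\ge M^{-4N}$.

For the first moment, $\E Z=2^M\,\E\,\J(r)^M$, where $r=\sqrt\lambda\,|g|$, the vector $g$ is standard Gaussian in $\R^N$, and $\J$ is defined in Appendix~\ref{app_bes}. Insert the lower bounds \eqref{Jbounds}. The factor $e^{-Mr^2/2N}$ has mean $W$ and rescales $g$ by $(1+\lambda\alpha)^{-1/2}$. Under the tilted law, w.h.p.\ $r^2\le2N/\alpha$ and hence $Mr^4/N^3\le4/\alpha$. Thus
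\be
\E Z\ge2^MW\big(e^{-4/\alpha}-o(1)\big).
\ee

For the second moment, the parallelogram identity gives $\E Z^2=4^M\,\E[L_mL_{M-m}]$, where $m$ is binomial with parameters $M$ and $1/2$. Put $u=1-2m/M$ and $m_0=\max(N/\alpha,\,50\ln M)$. If $\min(m,M-m)\ge m_0$, the last term in Eq.~\eqref{laplace} is negligible and
\be
L_mL_{M-m}\le(1+o(1))\,W^2\,(1-u^2)^{-N/2}.
\ee
We split $\E[L_mL_{M-m}]/W^2$ into three parts.
\begin{itemize}
\item The range $|u|\le1/2$ contributes at most $(1+o(1))\,\E e^{Nu^2}\le(1-2/\alpha)^{-1/2}+o(1)$.
\item In the range $|u|>1/2$, $\min(m,M-m)\ge m_0$, we have $1-u^2\ge\alpha^{-2}$. It contributes at most $4\alpha^Ne^{-M/8}=o(1)$.
\item In the remaining range $L_mL_{M-m}\le2W$. It contributes at most $4(eM/m_0)^{m_0}/(2^MW)$. For $M\le N^2$ this is at most $4e^N\alpha^{-2N}$. For $M>N^2$ it is at most $e^{C\ln^2M}M^{4N}2^{-M}$. Both tend to zero.
\end{itemize}
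By Chebyshev's inequality, $Z\ge1$ with probability at least $1-C/\alpha-o(1)$. On this event $\min_\sigma|K\sigma|\le2\tau\sqrt M$. This proves the lemma when $\alpha\ge\frac14\log_2N$.

For smaller $\alpha$ it bounds the median of $\min_\sigma|K\sigma|$, which is a $\sqrt M$-Lipschitz function of $K$. By Eq.~\eqref{conc}, the lemma then fails with probability at most $Ce^{-cN\tau^2}\le Ce^{-c\sqrt N}$.
\end{proof}

\subsection{A critical point of small index at height zero}

Let $j$ be given by Eq.~\eqref{jdef}. By taking $\alpha_0$ large we may assume that $j/N$ is as small as we wish. Let $K'$ consist of the last $M'=M-j$ columns of $K$, and put
\be
\beta=(j/M')^2\ge\max(\alpha^62^{-\alpha},M^{-2}).
\ee
Lemma~\ref{balance}, applied to $K'$, gives signs with $|K'\sigma|\le\beta\sqrt N/100$. By Lemma~\ref{rm}(b), $K'\sigma=K'y$ for some $y$ with $|y_l|\le\beta/100$.

For $d\in[\beta/10,4\beta]$ we define phases $\theta(d)$ through their sines and cosines:
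\be
s_l=0,\quad c_l=-1\quad(l\le j);\qquad s_l=(1-d)(\sigma_l-y_l),\quad c_l=\sqrt{1-s_l^2}\quad(l>j).
\ee
Then $f=f_{\theta(d)}$ has a critical point at the origin. For $l>j$ we have $0.9d\le1-|s_l|\le1.1d$, so $0.9d\le c_l^2\le2.2d$ and $0<c_l\le3j/M'$. The critical value $f(0)=\sum_{l>j}c_l-j$ is negative at $d=\beta/10$ and positive at $d=4\beta$. Let $d_*$ be its largest zero. The Hessian at the origin is
\be
H=\sum_{l\le j}k_lk_l^T-\sum_{l>j}c_lk_lk_l^T .
\ee
It is negative definite on $E^\perp$, where $E={\rm span}(k_1,\dots,k_j)$.

Let $\mathcal B$ be a sufficiently small closed ball about the origin in $E^\perp$. At $d=d_*$ we have $f<0$ on $\mathcal B\setminus\{0\}$. For $d$ slightly above $d_*$ we have $f(0)>0$, and still $f<0$ on the sphere $\partial\mathcal B$, which has dimension $N-j-1$.

\subsection{Linked spheres}

For $d$ slightly above $d_*$ we now find a $j$-cycle in $\{f>0\}$ that meets $\mathcal B$ only at the origin, transversally.

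\medskip\noindent{\it The case $\alpha\le3\log_2N$.} Let $w$ be a unit vector along the projection of $k_M$ onto $E^\perp$. Since $j/N$ is small and $M=o(N^{3/2})$, w.h.p.
\be
|k_M\cdot w|\ge0.9,\qquad\sum_{j<l<M}|k_l\cdot w|^3\le0.1,\qquad\sum_{l\le j}(k_l\cdot\xi)^2\ge\tfrac12|\xi|^2\quad\text{for }\xi\in E .
\ee
The last bound is the standard estimate for the least singular value \cite{Vershynin}. Choose the sign of $w$ so that $s_M\,k_M\cdot w>0$. As $|s_M|\ge0.9$, we get $\sum_ls_l(k_l\cdot w)^3\ge1/2$. Since $\|K\|^2\le C\alpha$, Taylor's formula reads
\be
f(z)=f(0)+\frac12z^THz+\frac16\sum_ls_l(k_l\cdot z)^3+O(\alpha|z|^4).
\ee
For $z=\xi+tw$ with $\xi\in E$ and $t\ge0$ this yields
\be
f(z)-f(0)\ge\frac{|\xi|^2}4+\frac{t^3}{12}-\frac{Cj}N\big(|\xi|^2+t^2\big)-C\alpha\big(t^2|\xi|+|\xi|^3+|z|^4\big).
\ee
Use $C\alpha t^2|\xi|\le|\xi|^2/16+4C^2\alpha^2t^4$, and take $\ell=c/\alpha^2$ with $c$ small. On the solid cylinder $|\xi|\le\ell$, $0\le t\le\ell$ we obtain
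\be
f(z)-f(0)\ge\frac{|\xi|^2}8+\frac{t^3}{24}-\frac{Cj}Nt^2 .
\ee
Now $j/N\le\alpha^42^{-\alpha/2}+1/N$, so $Cj/N\le\ell/24$ if $\alpha_0$ is large. Hence $f\ge f(0)>0$ on the boundary of the cylinder. This boundary is the required cycle, provided the radius of $\mathcal B$ is less than $\ell$.

\medskip\noindent{\it The case $\alpha>3\log_2N$.} Here $j=1$. At $d=d_*$ we have $\sum_{l>1}c_l=1$, so $k_1^THk_1>0$. Thus there is $r>0$ such that $f(tk_1)>f(0)$ for $0<|t|\le r$ and all $d$ near $d_*$. By Theorem~\ref{thm2}(a), a path in $\Omega^+_{\theta(d_*)}$ joins $rk_1$ to $-rk_1$. It avoids $\mathcal B$, and it stays in $\{f>0\}$ for $d$ slightly above $d_*$. Together with the segment from $-rk_1$ to $rk_1$, it forms the required cycle.

\medskip
In both cases the cycle has linking number $\pm1$ with $\partial\mathcal B$. The conditions $f>0$ on the cycle and $f<0$ on $\partial\mathcal B$ are open in the phases. By recurrence, every $f_\theta$ has infinitely many translates of this linked pair, lying in disjoint balls. The linking number with a sphere in $\Omega_\theta^-$ is a homomorphism on $H_j(\Omega^+_\theta;\mathbb Z)$, and objects in disjoint balls are unlinked. The classes of the translated cycles are therefore independent. This proves Theorem~\ref{thm1}(b).

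\section{Deterministic criteria for a single positive domain}\label{sec_det}

In this section $\psi$ is any solution of $\Delta\psi=-\psi$ on $\R^N$ with $|\psi|\le e^N$. We denote by
\be
T=-\nabla^2\psi-\frac\psi NI
\ee
the traceless part of $-\nabla^2\psi$. Since $|\psi|\le\|\nabla^2\psi\|_1$, we have $\|T\|_1\le2\|\nabla^2\psi\|_1$. Fix $\epsilon\in[N^{-1/3},1/10]$ and put
\be
\rho=N^3,\qquad V=\omega_N\,(N/2)^N\,e^{-4\epsilon^2N}.
\ee
We call a point {\it flat} if
\be\label{flat}
\|\nabla^2\psi\|_1\le\frac8\epsilon\big(1+|\nabla\psi|\big)
\ee
there. At a flat point,
\be\label{flatT}
|T|^2\le\frac{16}\epsilon\,\|T\|\,\big(1+|\nabla\psi|\big).
\ee

\subsection{Few flat points force every domain to be present everywhere}

The next proof places the landscape $-\ln\psi$ in a parabolic potential of curvature $1/\rho$ and varies the centre of the parabola.

\begin{lemma}\label{contact}
Suppose that in every ball of radius $3\rho$ the flat points have volume less than $V$. Then for every component $D$ of $\{\psi>0\}$ and every $z\in\R^N$ there is $x_0\in D$ with $|x_0-z|\le N^4$ and $\psi(x_0)\ge e^{-2N^2}$.
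\end{lemma}

\begin{proof}
Let $x_0$ maximise $\psi(x)e^{-|x-z|/N}$ over $D$, and move the origin to $x_0$. The function $v=\ln(\psi/\psi(0))$ satisfies
\be\label{vbound}
v(x)\le\frac{|x-z|-|z|}N\le\frac{|x|}N\qquad(x\in D).
\ee
Suppose that $|z|>N^4$ or $\psi(0)<e^{-2N^2}$. Let $\hat e=z/|z|$, or any unit vector if $z=0$. We claim that
\be\label{cap}
\psi\le1\quad\text{on}\quad D\cap\{|x|\le2\rho,\ \hat e\cdot x\ge\epsilon\rho/2\}.
\ee
If $|z|>N^4$, then $|x-z|^2\le|z|^2-\epsilon\rho|z|+4\rho^2$ gives $|x-z|\le|z|-\epsilon\rho/4$ on this set. Hence $\psi(x)\le e^{N-\epsilon N^2/4}\le1$. If $\psi(0)<e^{-2N^2}$, the claim follows from the second bound in Eq.~\eqref{vbound}.

Let $Y=\{y\in B_\rho:\hat e\cdot y\ge\epsilon\rho\}$. It contains a cylinder of height $\epsilon\rho$ and radius $\rho\sqrt{1-4\epsilon^2}$. As $\omega_{N-1}\ge\omega_N$, we have $\vol Y\ge\epsilon\,\omega_N\rho^Ne^{-3\epsilon^2N}$. For $y\in Y$ the function $v(x)-|x-y|^2/(2\rho)$ attains its maximum on $D$. Let $\Gamma$ be the set of all maximisers as $y$ ranges over $Y$. It is a compact subset of $D$.

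At a maximiser, $p:=\nabla v(x)=(x-y)/\rho$. Comparison with the origin gives $|x-y|^2\le\rho^2+2\rho|x|/N$, that is, $|p|^2\le1+2(1+|p|)/N$. Hence $|p|\le1+2/N$ and $\Gamma\subset B_{3\rho}$. The second-order condition and the Helmholtz equation give
\be
B:=\frac I\rho-\nabla^2v=\frac I\rho+pp^T-\frac{\nabla^2\psi}\psi\succeq0,\qquad\Tr B=\frac N\rho+|p|^2+1\le2+\frac5N .
\ee
The map $x\mapsto x-\rho\nabla v(x)$ sends $\Gamma$ onto $Y$. By the arithmetic-geometric mean inequality, its Jacobian on $\Gamma$ satisfies $0\le\det(\rho B)\le e^3(2\rho/N)^N$. The area formula yields
\be
\vol\Gamma\ge\epsilon\,\omega_N(N/2)^Ne^{-3\epsilon^2N-3}\ge V .
\ee

Finally, on $\Gamma$ we have $\|\nabla^2\psi\|_1\le\psi\,(N/\rho+|p|^2+\Tr B)\le4\psi$. If $|p|\ge\epsilon/2$, then $\psi\le2|\nabla\psi|/\epsilon$. Otherwise $|x-y|<\epsilon\rho/2$, and $\psi\le1$ by Eq.~\eqref{cap}. So every point of $\Gamma$ is flat, contrary to the hypothesis.
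\end{proof}

\subsection{Two positive domains cannot share a regular ball}

We call $\psi$ {\it regular at the origin} if there are numbers $g,t$ such that
\be\label{regular}
|\nabla\psi(x)|<g,\qquad\|T(x)\|<t,\qquad|\lambda T(x)+(1-\lambda)T(x')|^2>t\,(6g+4t)
\ee
for all $x,x'\in B_{N^5}$ and $\lambda\in[0,1]$.

\begin{lemma}\label{twopoint}
If $\psi$ is regular at the origin, all points of $B_{N^4}$ at which $\psi\ge e^{-2N^2}$ lie in one component of $\{\psi>0\}$.
\end{lemma}

\begin{proof}
Suppose that distinct components $D,D'$ contain such points. Let $(x,x')$ maximise
\be
\ln\psi(x)+\ln\psi(x')-\frac12|x-x'|^2-\frac{|x|^2}{2N}
\ee
over $D\times D'$. Comparison with the given points bounds the sum of the two penalties by $3N^8$. Hence $x,x'\in B_{N^5}$.

We first show that $\psi(x')\le g$. Stationarity in $x'$ gives $|\nabla\psi(x')|=\psi(x')\,|x-x'|$, which settles the case $|x-x'|\ge1$. If $|x-x'|<1$, the bound holds because $\psi$ vanishes somewhere on the segment from $x$ to $x'$.

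Put $h=(1/\psi(x)+1/\psi(x'))^{-1}\le g$, $\lambda=h/\psi(x)$ and $\bar T=\lambda T(x)+(1-\lambda)T(x')$. Move both points by a common vector orthogonal to $\nabla\psi(x)$ and $\nabla\psi(x')$. On this subspace of codimension at most two, the second-order condition reads
\be
\frac{\nabla^2\psi(x)}{\psi(x)}+\frac{\nabla^2\psi(x')}{\psi(x')}\preceq\frac IN,\qquad\text{that is,}\qquad-\bar T\preceq\frac{3h}NI .
\ee
The positive eigenvalues of $-\bar T$ therefore sum to at most $3h+2t$. Since $\bar T$ is traceless, $\|\bar T\|_1\le6g+4t$. Thus $|\bar T|^2\le t(6g+4t)$, contradicting Eq.~\eqref{regular}.
\end{proof}

\section{Analysis of the different ranges of the number of waves}\label{sec_reg}

We apply these criteria to $\psi_\theta=f_\theta/\sqrt M$, for which $T=M^{-1/2}\sum_lc_lP_l$. For $M\le M_-$ we have $|\psi_\theta|\le\sqrt M\le e^N$. We choose
\be
\epsilon=1/10\quad\text{if }M\le N^2,\qquad\epsilon=N^{-1/3}\quad\text{if }M>N^2 .
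\ee
For $N\log_2N\le M\le M_-$ we show that w.h.p.
\begin{enumerate}
\item[(F)] for {\it every} $\theta$, the flat points of $\psi_\theta$ in $B_{3\rho}$ have volume less than $V$;
\item[(R)] for {\it some} $\theta$, the function $\psi_\theta$ is regular at the origin.
\end{enumerate}
These two properties complete the proof of Theorem~\ref{thm2}(a). Translations only change the phases, so (F) gives the hypothesis of Lemma~\ref{contact} for every $\theta$. Regularity is open in $\theta$, so by (R) and recurrence every $\psi_\theta$ is regular after translation to some point $z$. Lemma~\ref{contact} brings every positive domain near $z$, and Lemma~\ref{twopoint} shows that there is at most one. There is at least one by recurrence, since $\psi_0(0)>0$.

To prove (R) we draw independent uniform phases and show that Eq.~\eqref{regular} holds w.h.p.\ under the joint law of $K$ and $\theta$.

\subsection{The range $N\log_2N\le M\le N^{5/4}$}

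By Lemma~\ref{rm}(a), for all $x$ and $\theta$,
\be
|\nabla\psi_\theta|<g:=CN^{1/8},\qquad\|T\|<t:=CN^{-3/8}.
\ee
Also $|\sum_l\xi_lP_l|^2\ge\frac12\sum_l\xi_l^2$ for all real $\xi_l$.

We use one small-ball estimate twice. Let $\xi_1,\dots,\xi_M$ be independent with $\mathbb P(|\xi_l|\le s)\le C\sqrt s$ for all $s>0$. If their mean square is at most $N^{-1/5}$, at least half of them have modulus at most $2N^{-1/10}$. Hence
\be\label{smallball}
\mathbb P\Big(\frac1M\sum_l\xi_l^2\le N^{-1/5}\Big)\le2^M(CN^{-1/20})^{M/2}\le N^{-M/50}.
\ee
As $M\ge N\log_2N$, this survives a union bound over any net of $N^{CN}$ points. Below, the $\xi_l$ are Lipschitz in the parameters, so a net of mesh $1/N$ suffices.

To prove (F), take $\xi_l=\sin(k_l\cdot z)$ with $\sqrt N\le|z|\le6\rho$. The variable $k_l\cdot z$ has a symmetric unimodal density bounded by $C$, so $\mathbb P(|\xi_l|\le s)\le Cs$. Thus w.h.p.\ $M^{-1}\sum_l\sin^2(k_l\cdot z)\ge\frac12N^{-1/5}$ for all such $z$. On the other hand, Eq.~\eqref{flatT} gives $M^{-1}\sum_lc_l^2\le CN^{-1/4}$ at a flat point, and
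\be
|\sin(k_l\cdot(x-x'))|\le|c_l(x)|+|c_l(x')| .
\ee
So for every $\theta$, any two flat points in $B_{3\rho}$ are within distance $\sqrt N$. Their volume is at most $\omega_NN^{N/2}<V$.

To prove (R), take $\xi_l=\lambda c_l(x)+(1-\lambda)c_l(x')$ and put $z=x-x'$. Given $k_l$, this is a cosine with uniform phase and amplitude
\be\label{amp}
|\lambda+(1-\lambda)e^{ik_l\cdot z}|\ge|\cos(k_l\cdot z/2)| .
\ee
By unimodality, $\mathbb P(|\cos(k_l\cdot z/2)|\le s)\le Cs$ for every $z$, since the zeros of the cosine are away from the origin. Hence $\mathbb P(|\xi_l|\le s)\le C\sqrt s$. Eq.~\eqref{smallball} shows that w.h.p.\ $|\lambda T(x)+(1-\lambda)T(x')|^2\ge\frac14N^{-1/5}$ for all $x,x'\in B_{N^5}$ and all $\lambda$. This exceeds $t(6g+4t)=O(N^{-1/4})$.

\subsection{Comparison of arbitrary phases with Gaussian coefficients}

For larger $M$, suitable phases can make the derivatives large at any given point. We therefore bound their averages over sets of volume of order $V$. Put $R=6\rho$, and let $\Lambda$ be the constant in Eq.~\eqref{restriction}.

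Let $k\mapsto A(k)$ be a continuous map from the sphere to the unit ball of a real Euclidean space. For $S\subset\{1,\dots,M\}$ and $b\in\mathbb C^M$ define
\be
F^S_b(x)=\frac1{\sqrt M}\sum_{l\in S}{\rm Re}\big(b_le^{ik_l\cdot x}\big)\,A(k_l).
\ee
We omit $S$ when it contains all indices. Suprema over $b$ are always taken over $|b_l|\le1$. Let $\zeta_l$ be complex variables with independent standard Gaussian real and imaginary parts, independent of each other and of $K$.

\begin{lemma}\label{compare}
For every deterministic bounded family $\mathcal W$ of vector-valued functions in $L^2(B_R)$,
\be
\E\sup_{b,\,w\in\mathcal W}\int\langle F^S_b,w\rangle\,dx\le\sqrt{M\Lambda}\,\sup_{w\in\mathcal W}\|w\|_{L^2}+3\,\E\sup_{w\in\mathcal W}\int\langle F^S_\zeta,w\rangle\,dx .
\ee
\end{lemma}

\begin{proof}
Let $u_w(k)=\int\langle A(k),w(x)\rangle e^{ik\cdot x}dx$. The supremum over $b$ equals $M^{-1/2}\sum_{l\in S}|u_w(k_l)|$. For fixed $w$ its mean is at most $\sqrt{M\Lambda}\,\|w\|_{L^2}$, by Eq.~\eqref{restriction}. By symmetrisation \cite{LT}, the expected supremum of the centred sum is at most
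\be
\sqrt{2\pi}\;\E\sup_wM^{-1/2}\sum_{l\in S}g_l\,|u_w(k_l)|,
\ee
with independent standard Gaussians $g_l$. Given $K$, the increments of this Gaussian process have no larger variance than those of $M^{-1/2}\sum_{l\in S}{\rm Re}(\zeta_lu_w(k_l))=\int\langle F_\zeta^S,w\rangle\,dx$, because $\big||u|-|u'|\big|\le|u-u'|$. The Sudakov--Fernique inequality \cite{Vershynin} completes the proof.
\end{proof}

\subsection{Flat points in the range $N^{5/4}\le M\le M_-$}

Let $\mathcal D$ be the set of probability densities on $B_R$ bounded by $2/V$. Put
\be
q=\lceil N\ln N\rceil,\qquad\eta=\ln N\sqrt{\frac N{\min(M,N^2)}},\qquad\delta=\sqrt{\frac{2M\Lambda}V}.
\ee
By Eq.~\eqref{ratio}, $\delta^2\le2N^7M(2/e)^Ne^{4\epsilon^2N}$. For both choices of $\epsilon$ this gives $\delta\le1/N\le\eta$. This is where the precise value of $M_-$ enters.

\medskip\noindent{\it Gaussian estimates.} Consider the positive operators
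\be
S_1=\frac1M\sum_lk_lk_l^T,\qquad S_2=\frac1M\sum_lP_l\otimes P_l,
\ee
the second acting on symmetric matrices. Their means have norms $1/N$ and $2/(N(N+2))$. For independent matrices $0\preceq X_l\preceq aI$ of size $d$, the matrix Chernoff bound \cite{Tropp} states that $\E\|\sum X_l\|\le2\|\sum\E X_l\|+a\ln d$. Hence
\be\label{Sbounds}
\E\|S_1\|\le C/N,\qquad q\,\E\|S_2\|\le C\eta^2 .
\ee

Write $U_b$ for $F_b$ when $A(k)=k$, and $T^S_b$ for $F^S_b$ when $A(k)=kk^T-I/N$. Let $[\,\cdot\,]_q$ denote the $L^q$ norm with respect to $\zeta$ at fixed $K$. At any point, for disjoint $S$ and $S'$,
\begin{align}
[\,|U_\zeta|\,]_q&\le C\sqrt{q\|S_1\|},&[\,\|T_\zeta\|\,]_q&\le C\sqrt{q\|S_2\|},\label{mom1}\\
[\,|T^S_\zeta|\,]_q&\le1+C\sqrt{q\|S_2\|},&[\,\langle T^S_\zeta,T^{S'}_\zeta\rangle\,]_q&\le C\sqrt{q\|S_2\|}\;[\,|T^S_\zeta|\,]_q .\label{mom2}
\end{align}
The first line follows from a net of $9^N\le9^q$ unit vectors and the moments of a scalar Gaussian. The third bound is Gaussian concentration. The fourth follows by conditioning on $T_\zeta^S$.

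Given $K$, these Gaussian fields are jointly stationary. Since $2\vol(B_R)/V\le e^{3q}$, any function $\Phi\ge0$ of their values satisfies
\be\label{holder}
\E_\zeta\sup_{\varphi\in\mathcal D}\Big(\int\Phi^q\varphi\,dx\Big)^{1/q}\le\E_\zeta\Big(\frac2V\int_{B_R}\Phi^qdx\Big)^{1/q}\le e^3\,[\Phi(0)]_q .
\ee

\medskip\noindent{\it Linear averages.} The quantities $|U_b|$ and $\|T_b\|$ are suprema of linear functionals of Euclidean norm at most one. Apply Lemma~\ref{compare} with $w$ equal to $\varphi\in\mathcal D$ times a measurable choice of such a functional, so that $\|w\|_{L^2}^2\le2/V$. With Eqs.~\eqref{Sbounds}--\eqref{holder} we get
\be\label{linear}
\E\sup_{b,\varphi}\int|U_b|\,\varphi\,dx\le C\sqrt{\ln N},\qquad\E\sup_{b,\varphi}\int\|T_b\|\,\varphi\,dx\le C\eta .
\ee
The same argument with $A=1$ gives
\be\label{scalar}
\E\sup_{b,\varphi}\frac1M\sum_l\int{\rm Re}\big(b_le^{ik_l\cdot x}\big)\varphi\,dx\le\frac{\delta+C\sqrt q}{\sqrt M}=o(1).
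\ee

\medskip\noindent{\it The quadratic average.} Define the off-diagonal part of $|T_b|^2$ through
\be
X=\sup_{b,\varphi}\Big|\int\frac1M\sum_{l\ne m}{\rm Re}\big(b_le^{ik_l\cdot x}\big)\,{\rm Re}\big(b_me^{ik_m\cdot x}\big)\,\langle P_l,P_m\rangle\,\varphi\,dx\Big|\le M .
\ee
Coefficients may vanish, so $\int|T_b^S|^2\varphi\,dx\le1+X$ for every $S$. A sum over $l\ne m$ equals four times the mean, over a uniformly random set $S$, of the sum over $l\in S$, $m\in S^c$. It is therefore enough to bound
\be
X_S=\sup_{b,\varphi}\int\langle T^S_b,T^{S^c}_b\rangle\,\varphi\,dx
\ee
for fixed $S$. No absolute value is needed, since the signs of the $b_l$, $l\in S$, can be reversed.

Condition on the wavevectors in $S^c$ and apply Lemma~\ref{compare} with $w=\varphi\,T_b^{S^c}$. This gives
\be
\E X_S\le\delta\,\E\sqrt{1+X}+3\,\E\sup_{b,\varphi}\int\langle T^S_\zeta,T^{S^c}_b\rangle\,\varphi\,dx .
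\ee
Next condition on the wavevectors and Gaussian coefficients in $S$, and apply the lemma with $w=\varphi\,T^S_\zeta$. The last expectation is at most
\be
\delta\,\E\sup_\varphi\Big(\int|T^S_\zeta|^2\varphi\,dx\Big)^{1/2}+3\,\E\sup_\varphi\int\langle T^S_\zeta,T^{S^c}_\zeta\rangle\,\varphi\,dx\le C\eta,
\ee
by Eqs.~\eqref{Sbounds}, \eqref{mom2} and \eqref{holder}. Hence $\E X\le4\delta(1+\E X)+C\eta$, and so
\be\label{quadratic}
\E X\le C\eta=o(1).
\ee

\medskip\noindent{\it Proof of (F).} By Markov's inequality, w.h.p.\ the two suprema in Eq.~\eqref{linear} are at most $\ln N$ and $\eta\ln N$, the supremum in Eq.~\eqref{scalar} is at most $1/4$, and $X\le1/8$. Note that $\nabla\psi_\theta=U_{ib}$ and $T=T_b$ for $b_l=e^{i\theta_l}$.

Suppose that for some $\theta$ the flat points in $B_{3\rho}$ have volume at least $V$. On a subset $\Gamma$ of at least half that volume, $|\nabla\psi_\theta|\le4\ln N$ and $\|T\|\le4\eta\ln N$. By Eq.~\eqref{flatT},
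\be\label{Tsmall}
|T|^2\le C\epsilon^{-1}\eta\ln^2N=o(1)\quad\text{on }\Gamma .
\ee
Let $\varphi$ be the uniform density on $\Gamma$. Both $\varphi$ and its dilate $2^{-N}\varphi(\cdot/2)$ belong to $\mathcal D$. Write $2c_l^2=1+\cos(2k_l\cdot x+2\theta_l)$ and apply the scalar bound to the dilate. Since $|P_l|^2=1-1/N$,
\be
\int|T|^2\varphi\,dx\ge\Big(1-\frac1N\Big)\frac1M\sum_l\int c_l^2\,\varphi\,dx-X\ge\Big(1-\frac1N\Big)\frac38-\frac18>\frac15 .
\ee
This contradicts Eq.~\eqref{Tsmall}.

\subsection{Regularity in the range $N^{5/4}\le M\le M_-$}

Take $g=\ln^2N$ and $t=\eta\ln N$, so that $t(6g+4t)=o(1)$. With uniform phases, each term of $\psi_\theta$ may be multiplied by an independent random sign. Apply Lemma~\ref{rm}(c) to every partial derivative of order at most three. By Markov's inequality, w.h.p.\ $\nabla\psi_\theta$ and $T$ are $N^{10}$-Lipschitz on $B_{N^5}$, and $|T|\le N^{10}$ there. It therefore suffices to prove
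\be\label{netgoal}
|\nabla\psi_\theta(x)|\le g/2,\qquad\|T(x)\|\le t/2,\qquad|\lambda T(x)+(1-\lambda)T(x')|\ge1/3
\ee
on a net of triples $(x,x',\lambda)$ of mesh $N^{-12}$. Such a net has at most $N^{CN}$ points.

By Eq.~\eqref{Sbounds}, w.h.p.\ $\|S_1\|\le(\ln N)/N$ and $q\|S_2\|\le\eta^2\ln N$. By Hoeffding's inequality and Eq.~\eqref{Jbounds}, w.h.p.\ $M^{-1}\sum_l\cos(k_l\cdot(x-x'))\ge-1/4$ throughout the net. Fix such a $K$.

For a unit vector $w$, the variables $w\cdot\nabla\psi_\theta(x)$ and $w^TT(x)w$ are sub-Gaussian with variance proxies $\|S_1\|$ and $\|S_2\|$. Using a net of $9^N$ vectors $w$, we see that each of the first two bounds in Eq.~\eqref{netgoal} fails with probability at most $e^{-cN\ln^2N}$.

By Eq.~\eqref{amp}, the mean of $|\lambda T(x)+(1-\lambda)T(x')|^2$ over the phases is at least
\be
\Big(1-\frac1N\Big)\frac1{4M}\sum_l\big[1+\cos(k_l\cdot(x-x'))\big]\ge\frac16 .
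\ee
This norm is a convex, $\|S_2\|^{1/2}$-Lipschitz function of the independent variables $\lambda c_l(x)+(1-\lambda)c_l(x')\in[-1,1]$. By Talagrand's inequality \cite{Ledoux}, it deviates from its median by $u$ with probability at most $4\exp(-u^2/(16\|S_2\|))$. The third bound thus also fails with probability at most $e^{-cN\ln^2N}$. A union bound proves (R), and with it Theorem~\ref{thm2}(a).

\subsection{Fragmentation for $M\ge M_+$}

Align all the phases, $\theta=0$. Then $\psi_0(0)=\sqrt M$ and $\E\psi_0(x)=\sqrt M\,\J(|x|)$. By symmetrisation and Lemma~\ref{rm}(c),
\be
\E\sup_{|x|\le N}\big|\psi_0(x)-\sqrt M\,\J(|x|)\big|\le2+4N .
\ee
At the radius $r_*<N$ of Eq.~\eqref{lobe} we have $\sqrt M\,\J(r_*)\le-\exp(N^{1/3}/2)$. So w.h.p.\ $\psi_0$ is negative on the whole sphere of radius $r_*$ and positive at its centre.

This condition is open in $\theta$, and it forces a nodal domain to lie inside the sphere. By recurrence, for every $\theta$ the centres of such spheres have positive lower density. Selecting a maximal family of disjoint spheres proves Theorem~\ref{thm2}(b).

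\section{Conclusion}\label{sec_con}

For equal-amplitude superpositions with random unit wavevectors, the ratio $\alpha$ has a topological meaning. For large $\alpha$ it fixes, up to a power of $\alpha$, the degree $N2^{-\alpha/2}$ up to which the two nodal domains are homotopically trivial. Simple connectivity is lost near $M=2N\log_2N$, and connectedness only near $M=(e/2)^N$. In particular, no polynomial number of such waves reproduces the nodal topology of Berry's wave in high dimension.

Several questions remain. We have not shown that the first non-trivial degree, divided by $N$, converges at fixed $\alpha$. The coefficient of $N^{1/3}$ in the logarithm of the last threshold is undetermined. We have not treated random amplitudes or eigenfunctions on compact manifolds. Finally, the same questions can be asked for the sets $\{f_\theta>u\}$ at heights $u$ proportional to $N$, where they concern the barriers between the extrema of the landscape of Ref.~\onlinecite{LF}.

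\appendix

\section{Estimates on Bessel functions}\label{app_bes}

Let $\nu=N/2-1$. For $k$ uniform on the sphere and $|x|=r$,
\be
\J(r):=\E e^{ik\cdot x}=\Gamma(\nu+1)\,(2/r)^\nu J_\nu(r)=\prod_{s\ge1}\big(1-r^2/z_s^2\big),
\ee
where the $z_s$ are the positive zeros of $J_\nu$. They satisfy \cite{Watson} $z_s>\nu$, $\sum_sz_s^{-2}=1/(2N)$ and $\sum_sz_s^{-4}\le N^{-3}$. Together with $|J_\nu|\le1$ and Stirling's formula, this gives
\be\label{Jbounds}
0<\J(r)\le e^{-\frac{r^2}{2N}}\ \ (r\le\nu),\qquad\J(r)\ge e^{-\frac{r^2}{2N}-\frac{r^4}{N^3}}\ \ (r\le\nu/2),\qquad|\J(r)|\le e^{-\frac N{10}}\ \ (r\ge\nu).
\ee
Let $\Pi$ be a fixed orthogonal projection of rank $d$, and let $g$ be a standard Gaussian vector in its range. Then
\be\label{laplace}
\E\,e^{-\lambda|\Pi(k_1+\dots+k_m)|^2}=\E\,\J\big(\sqrt{2\lambda}\,|g|\big)^m\le(1+2\lambda m/N)^{-d/2}+e^{-Nm/10}.
\ee

Put $r_*=\nu+3(\nu/2)^{1/3}$. The expansion near the turning point (Eq.~10.19.8 of Ref.~\onlinecite{DLMF}) gives $J_\nu(r_*)\sim(2/\nu)^{1/3}{\rm Ai}(-3)$, and ${\rm Ai}(-3)<0$. Since $\Gamma(\nu+1)\ge(\nu/e)^\nu$ and $3\cdot4^{-1/3}<2$,
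\be\label{lobe}
\J(r_*)\le-(2/e)^{N/2}\exp\big(-2N^{1/3}\big).
\ee

We also need a form of the Agmon--H\"ormander bound \cite{AH} with an explicit constant. Expand a function $u$ on the sphere in spherical harmonics, $u=\sum_nu_n$. By the Funk--Hecke formula, $h(x)=\E[u(k)e^{ik\cdot x}]$ is given by
\be
h(x)=\Gamma(N/2)\,(2/r)^\nu\sum_ni^nJ_{\nu+n}(r)\,u_n(x/r).
\ee
Orthogonality and $|J_{\nu+n}|\le1$ imply $\int_{B_R}|h|^2dx\le\Lambda\,\E|u(k)|^2$, with $\Lambda$ as below. By duality, for scalar or vector-valued $w\in L^2(B_R)$,
\be\label{restriction}
\E\Big|\int w(x)e^{ik\cdot x}dx\Big|^2\le\Lambda\,\|w\|_{L^2}^2,\qquad\Lambda=N\omega_N\,\Gamma(N/2)^2\,2^NR^2 .
\ee
For $R=6N^3$, Stirling's formula gives
\be\label{ratio}
\frac{\omega_N(N/2)^N}\Lambda=(1+o(1))\frac{(e/2)^N}{4\pi R^2}\ge N^{-7}(e/2)^N .
\ee

\section{Estimates on the random wavevectors}\label{app_rm}

Let $\Phi(K)$ be $L$-Lipschitz for the Frobenius norm, and let $m$ be its mean or its median. Concentration on a product of spheres \cite{Ledoux} gives
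\be\label{conc}
\mathbb P(|\Phi-m|\ge u)\le Ce^{-cNu^2/L^2}.
\ee

\begin{lemma}\label{rm}
(a) If $N\le M\le N^{5/4}$, then w.h.p.
\be
\|K\|^2\le C\alpha,\qquad\max_l\sum_{m\ne l}(k_l\cdot k_m)^4\le\frac{CM}{N^2},\qquad\Big|\sum_l\xi_lP_l\Big|^2\ge\frac12\sum_l\xi_l^2\quad\text{for all }\xi\in\R^M .
\ee
(b) If $\alpha\ge110$, then w.h.p.\ the image of the cube $[-1,1]^M$ under $K$ contains $B_{\sqrt N}$.

\noindent(c) Fix unit vectors $k_l$, phases $\theta_l$ and weights with $\sum_lt_l^2\le1$. For independent random signs $\varepsilon_l$,
\be
\E\sup_{|x|\le r}\Big|\sum_l\varepsilon_lt_l\cos(k_l\cdot x+\theta_l)\Big|\le1+2r .
\ee
\end{lemma}

\begin{proof}
(a) The first bound is the standard estimate for independent sub-Gaussian columns \cite{Vershynin}. For the second, fix $l$. The variables $N^2(k_l\cdot k_m)^4$, $m\ne l$, are independent and have bounded moments. The fourth-moment Chebyshev inequality gives a failure probability $C/M^2$, and we sum over $l$.

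For the third bound, let $Q_{lm}=\langle P_l,P_m\rangle=(k_l\cdot k_m)^2-1/N$ for $l\ne m$, and $Q_{ll}=0$. In $\E\Tr Q^4$, a term with four distinct indices equals $\Tr(\E[P_1\otimes P_1])^4\le16N^{-6}$. This is because $\E[P_1\otimes P_1]$ is $2/(N(N+2))$ times the projection onto traceless symmetric matrices. There are at most $2M^3$ other non-zero terms, each bounded by $\E Q_{12}^4\le CN^{-4}$. Hence $\E\Tr Q^4\le CN^{-1/4}$, and w.h.p.\ $\|Q\|\le1/4$. The Gram matrix of the $P_l$ is $(1-1/N)I+Q$, which proves the claim.

(b) By duality we must show that $\Phi=\min_{|w|=1}\sum_l|k_l\cdot w|$ is at least $\sqrt N$. Symmetrisation and the contraction principle \cite{LT} give $\E\Phi\ge M/(2\sqrt N)-4\sqrt M$. As $\Phi$ is $\sqrt M$-Lipschitz, Eq.~\eqref{conc} gives $\Phi\ge\sqrt N(\alpha/2-5\sqrt\alpha)\ge\sqrt N$ w.h.p.

(c) The value at $x=0$ contributes at most one. After subtracting it, the $l$-th term is $\varepsilon_l$ times a $1$-Lipschitz function of $t_lk_l\cdot x$ that vanishes at zero. The contraction principle bounds the remainder by $2r\,\E|\sum_l\varepsilon_lt_lk_l|\le2r$.
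\end{proof}

\end{document}
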